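# Particle Swarm Optimization – Global Convergence on Generic Continuous Functions and Parameter Selection

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two questions run through the theory of Particle Swarm Optimization (PSO): which parameters keep the particles stable, and which parameters let the swarm find the global optimum. Jiang, Luo and Yang (2007a) answered the first for a swarm in stagnation. The variance of a particle converges when an explicit eigenvalue $\lambda_{\max D}$ is less than 1. They also proposed, with experimental support, that the swarm explores best when $\lambda_{\max D}$ is just below 1.

The second question is usually thought to have a negative answer, because a stable swarm contracts and can be trapped. This paper shows that the objectives which can trap the standard swarm are exceptional in the sense of Baire category.

We minimize $f$ on $\Omega=[0,1]^D$ with $N$ particles and the update equations

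$$V_i^d(t+1)=\omega V_i^d(t)+c_1r_{1,i}^d(t)\big(P_i^d(t)-X_i^d(t)\big)+c_2r_{2,i}^d(t)\big(G^d(t)-X_i^d(t)\big),\tag{1}$$

$$X_i^d(t+1)=X_i^d(t)+V_i^d(t+1).\tag{2}$$

The numbers $r$ are independent and uniform on $[0,1]$. The personal best $P_i$ starts at $X_i(0)$. After each step it is replaced by the new position if that position lies in $\Omega$ and has a strictly smaller value. Particles may leave $\Omega$. The *leader* is a particle with the best personal best, $G$ is its personal best, and the other particles are *followers*. The leader changes only when it is strictly beaten.

Our main result is Theorem 3. Let $0<\omega<1$, $c_1,c_2>0$ and $\lambda_{\max D}<1$, and let the parameters be *expansive*, a condition defined in Section 3. Take any $N\ge2$, any $D$, and an initial state that has a density and bounded velocities. Then for every $f$ in a dense $G_\delta$ subset of $C(\Omega)$:

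- all personal bests converge almost surely to the unique global minimizer;
- all positions converge to it in mean square;
- the sampled points are nevertheless almost surely dense in $\mathbb R^D$.

No stagnation is assumed, and nothing is added to the algorithm. The parameters are expansive whenever $c_1+c_2\ge2$, and also near every point of the boundary $\lambda_{\max D}=1$. This covers all four parameter sets compared by Jiang et al.

The conclusion depends on the personal memory. In dimension one, a stable swarm with $c_1=0$ is trapped with positive probability on an open set of objectives, whatever its size, provided it can start nearly at rest in a local well (Theorem 5).

The main result is qualitative. It gives no useful rate, and it does not decide what happens on any prescribed smooth benchmark.

Section 2 reviews related works. Section 3 proves the convergence theorem, and Section 4 turns it into parameter selection guidelines. Section 5 compares swarms with and without memory. Section 6 concludes.

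## 2. Related Works

Ozcan and Mohan (1999), Clerc and Kennedy (2002) and Trelea (2003) studied deterministic trajectories with fixed attractors. Jiang et al. (2007a, 2007b) kept the random coefficients. With $\psi=1+\omega-(c_1+c_2)/2$ and $\nu=(c_1^2+c_2^2)/12$, they obtained the characteristic polynomial

$$\chi(\lambda)=\lambda^3-(\psi^2+\nu-\omega)\lambda^2+\omega(\psi^2-\nu-\omega)\lambda-\omega^3\tag{3}$$

of the variance recursion. The largest modulus of its roots is $\lambda_{\max D}$. For $|\omega|<1$ and $\nu>0$, they proved that $\lambda_{\max D}<1$ if and only if $\chi(1)>0$. Their limiting variance is proportional to $(G-P_i)^2$, so a follower keeps searching as long as its personal best stays away from $G$. That observation is our starting point.

Poli (2009) extended the moment analysis, and Cleghorn and Engelbrecht (2018) weakened the stagnation assumption. Blackwell and Bratton (2008) examined the heavy tails of the stagnation law, and Andriciuc et al. (2026) proved that it is not Gaussian when $c_1=c_2$. These works describe the motion of a particle without determining which point the swarm finds.

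For the full algorithm, van den Bergh and Engelbrecht (2010) showed that convergence even to a local optimum is not guaranteed. Lehre and Witt (2011) proved premature convergence for one and two particles on the one-dimensional sphere function. Schmitt and Wanka (2015) obtained convergence to local optima in dimension one, for parameters satisfying a condition checked experimentally, and in higher dimensions for a modified algorithm. Raß et al. (2015) studied stagnation at non-optimal points.

Recent global guarantees concern regularized models. Huang et al. (2023) treat a continuous-time mean-field dynamics. Borghi et al. (2026) treat a discrete swarm without memory, with a smoothed global best and a noise floor. We know of no earlier almost sure global convergence theorem for Eqs. (1)–(2), with a fixed swarm and stable parameters, on a dense class of continuous objectives.

Two ideas used below are not new. The passage from dense sampling to global convergence is classical (Solis & Wets, 1981; Törn & Žilinskas, 1989). Delaying contraction in order to preserve exploration is a known design principle (Chen & Montgomery, 2013). What we prove is that a generic objective produces this delay by itself.

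## 3. Stochastic Convergence Analysis of PSO without the Stagnation Assumption

We call the points $X_i(t)$ *samples*, and a replacement of a personal best an *update*. Put $X_i(-1)=X_i(0)-V_i(0)$. Fix a particle and a coordinate, drop their indices, and let $Z_t=(X_t-G,\,X_{t-1}-G)^T$. While the bests are unchanged,

$$Z_{t+1}=M(a_t)Z_t+c_1r_{1,t}(P-G)e_1,\qquad M(a)=\begin{pmatrix}a&-\omega\\1&0\end{pmatrix},\tag{4}$$

where $a_t=1+\omega-c_1r_{1,t}-c_2r_{2,t}$. For $c_1,c_2>0$, the coefficient $a_t$ has a continuous density that is positive on $I=(1+\omega-c_1-c_2,\,1+\omega)$.

The parameters are **expansive** if some finite product of matrices $M(a)$ with $a\in I$ has spectral radius greater than 1. Throughout this section we assume the following.

- **(A1)** $0<\omega<1$, $c_1,c_2>0$, $\lambda_{\max D}<1$, and the parameters are expansive.
- **(A2)** $N\ge2$. The initial positions and velocities have a joint density and are independent of the numbers $r$. The positions lie in $\Omega$, and the velocities are bounded.

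The letters $\kappa$ and $C$ denote small and large positive constants that may change from line to line. Unless stated otherwise, they do not depend on the objective.

The map $\Sigma\mapsto E[M(a_t)\Sigma M(a_t)^T]$ on symmetric matrices has characteristic polynomial (3). Hence $\|z\|^2=\sum_{n\ge0}E|M(a_n)\cdots M(a_1)z|^2$ defines a norm with $E\|M(a_t)z\|^2\le\gamma^2\|z\|^2$ for some $\gamma<1$. If $Y_{t+1}=M(a_t)Y_t+b_t$ with $a_t$ independent of $Y_t$, Minkowski's inequality gives

$$(E\|Y_{t+1}\|^2)^{1/2}\le\gamma\,(E\|Y_t\|^2)^{1/2}+(E\|b_t\|^2)^{1/2}.\tag{5}$$

All bests lie in $\Omega$. Taking $Y_t=(X_t,X_{t-1})^T$ therefore shows that $\sup_tE|X_i(t)|^2\le C$ for every objective.

Define the *width* $w_t=\max(|P-X_t|,|G-X_t|)$ and the *acceleration* $A_t=V_{t+1}-\omega V_t$. The following facts are immediate from Eq. (1).

**(W)** Given the past, the accelerations of all particles and coordinates are independent. We have $|A_t|\le Cw_t$. If $w_t>0$, the law of $A_t$ is a mixture of uniform laws on intervals of length at least $\kappa w_t$. Also $w_t\ge|P-G|/2$.

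A *schedule* lists, for each step up to some time, which particles update and which particle leads.

**Lemma 1.** For every objective, almost surely any two samples differ in every coordinate, and no sample has a dyadic rational coordinate.

*Proof:* Under a fixed schedule, $X_i^d(t)$ is a linear form in the initial data, with coefficients polynomial in the numbers $r$. At $r=0$ it equals $X_i^d(0)+(\omega+\dots+\omega^t)V_i^d(0)$. These forms are nonzero and pairwise different, so the same is true for almost every $r$. The initial data have a density, and there are countably many schedules. □

**Lemma 2.** Suppose, in place of (A1), that $0<\omega<1$, $c_1,c_2>0$ and $c_1+c_2\le(1-\sqrt\omega)^2$. Put $Y=X+\frac{\sqrt\omega}{1-\sqrt\omega}V$. Then each coordinate of every sample lies in the interval spanned by the initial values of $X_i$ and $Y_i$, $1\le i\le N$, in that coordinate. Moreover, the parameters are not expansive.

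*Proof:* We have

$$Y_{t+1}=(1-\sqrt\omega)X_t+\sqrt\omega\,Y_t+\frac{A_t}{1-\sqrt\omega},\qquad X_{t+1}=\sqrt\omega\,X_t+(1-\sqrt\omega)Y_{t+1}.$$

The first expression is a convex combination of $X_t,Y_t,P,G$, which gives the first claim. Applied with $P=G=0$, it shows that all products of the matrices $M(a)$, $a\in I$, are uniformly bounded. □

Thus (A1) implies $c_1+c_2>(1-\sqrt\omega)^2$, which means that $2\sqrt\omega\in I$.

### 3.1 Sampling analysis during a stagnation phase

The *frozen run* from a given time continues the motion with the same random numbers and with all bests held fixed. Its samples agree with the true samples up to and including the next update. Every estimate on a stagnation phase below is made for the frozen run from a deterministic time, conditionally on the past.

**Lemma 3 (the leader).** There are $K$ and $\kappa\in(0,1)$ with the following property. In a frozen run with $P=G$ and $Z_0\ne0$, the variable $X_K-G$ has density at least $\kappa/|Z_0|$ on $[-\kappa|Z_0|,\kappa|Z_0|]$.

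*Proof:* Take $G=0$ and $|Z_0|=1$. Choose $\beta_0\in(0,\pi)$ so that $2\sqrt\omega\cos\beta\in I$ for $0\le\beta\le\beta_0$, and fix $K\ge4\pi/\beta_0$.

For the constant coefficient $a=2\sqrt\omega\cos\beta$, the solution is a nonzero multiple of $\omega^{n/2}\sin(n\beta+\vartheta)$, where $\vartheta\in[0,\pi)$ depends continuously on $\beta$. As $\beta$ runs through $[\beta_0/2,\beta_0]$, the angle $K\beta+\vartheta$ passes a multiple of $\pi$. So some constant coefficient $a_*\in I$ gives $X_K=0$. Then $X_{K-1}\neq0$, because $M(a_*)$ is invertible.

Now let the initial vector be near the given one, and let the first $K-1$ coefficients be near $a_*$. Then $X_K$ is an affine function of the last coefficient. Its slope is bounded away from $0$ and $\infty$, and it vanishes close to $a_*$. This proves the bound locally in $Z_0$. Compactness of the unit circle completes the proof. □

**Lemma 4 (a follower).** For every $R>0$ there are $K_R$ and $\kappa_R>0$ with the following property. In a frozen run, suppose that $\Delta_d=P^d-G^d\ne0$ and $|Z_0^d|\le H|\Delta_d|$ for all $d$, where $H\ge2$. Then for every $\ell\ge K_R+C\log H$, the vector

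$$\big((X^d_\ell-G^d)/\Delta_d\big)_{d\le D}$$

has density at least $\kappa_R$ on $[-R,R]^D$.

*Proof:* Normalize each coordinate to $G=0$, $P=1$. We may enlarge $R$. By Eq. (5) and Chebyshev's inequality, at any given time after $C\log H$ all coordinates satisfy $|Z^d|\le R$ with probability at least $1/2$. By independence, it remains to treat one coordinate with $|Z_0|\le R$, using a fixed number $K_R$ of steps.

The entries $h=e_1^T\Pi e_1$ of the products $\Pi$ of matrices $M(a)$, $a\in I$, are unbounded. Otherwise $\Pi e_1$ would be bounded, since its second entry is the first entry for a shorter product. Then $\Pi M(a)e_1$ would be bounded too. As $e_1$ and $M(a)e_1$ form a basis, this would contradict expansivity.

Let $m=c_1/(c_1+c_2)$, and choose $\Pi$ with $c_1(1-m)|h|>2R+4$. Steps with $r_1=r_2\in(0,1)$ realize every $a\in I$, and such a step multiplies $Z-(m,m)^T$ by $M(a)$. Consider the following sequence of such steps:

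1. $n$ steps with $a=2\sqrt\omega$;
2. one marked step with $r_1=r_2=1/2$;
3. the steps forming $\Pi$.

Let $K_R$ be their total number. If we vary only $r_1$ in the marked step, then

$$X_{K_R}=\alpha+b\,(r_1-\tfrac12),\qquad b=c_1(1-X_n)h.$$

The matrix $M(2\sqrt\omega)$ has spectral radius $\sqrt\omega<1$. Hence, for large $n$, we have $|\alpha|<2$ and $|b|>2R+4$ for all $|Z_0|\le R$.

These inequalities persist, with $b$ bounded, when all the other random numbers lie in a small neighborhood of the chosen values. Given those numbers, $X_{K_R}$ is uniform on an interval of bounded length containing $[-R,R]$. □

A first consequence concerns objectives of finite precision.

**Theorem 1.** Assume (A1) and (A2). If $f$ is Borel and takes finitely many values, then the samples are almost surely dense in $\mathbb R^D$. In particular, for continuous $f_0$ and any $\eta>0$, PSO almost surely reaches the global minimum of $\eta\lfloor f_0/\eta\rfloor$ in finite time.

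*Proof:* There are only finitely many updates, so the true run eventually equals the frozen run from some integer time. In each of these countably many frozen runs, Lemma 1 gives a follower with all $\Delta_d\ne0$. Repeated use of Lemma 4 shows that this follower visits every open box almost surely. Finally, the set of minimizers of $\eta\lfloor f_0/\eta\rfloor$ has an interior point. □

This proof relies on exact ties, which an arbitrarily small perturbation can destroy. Without ties, updates need not stop, and they can draw the followers towards $G$. The rest of this section overcomes that difficulty.

### 3.2 Separation analysis of the personal bests

We first work with random objectives, and remove the randomness in Section 3.4.

A **labelled objective** is a function $F(x,u)$ on $\Omega\times(0,1)$ of the following form. The set $\Omega$ is split into finitely many dyadic cubes, and on each cube $F$ is a strictly increasing function of $u$ alone. Every sample $X$ receives a fresh independent uniform *label* $u$, and its value is $F(X,u)$. Almost surely no two values are equal. The preceding results remain valid, since they do not depend on how the schedule is produced.

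**Lemma 5.** There is a random variable $m_0>0$, depending only on the initial data, with the following property. For every labelled objective and integer $T\ge2$, outside an event of probability at most $C/T$, we have for all $t\le T$, all $d$ and all $i\ne k$:

- (a) $|X_i^d(t)|\le T$;
- (b) $|V_i^d(t)|\ge(\kappa T^{-4})^t\,|V_i^d(0)|$;
- (c) $|P_i^d(t)-P_k^d(t)|\ge m_0(\kappa T^{-8})^{n(t)}$, where $n(t)$ is the number of updates up to time $t$.

*Proof:* Part (a) follows from the bound on second moments. For the other parts, fix a coordinate and put $\theta=T^{-4}$. Define the *ray*

$$\mathcal R_i(t)=\{X_i(t)+(\omega+\dots+\omega^n)V_i(t):0\le n\le T-t\}.$$

Each point of $\mathcal R_i(t+1)$ is a quantity known at time $t$ plus a multiple, at least 1, of the acceleration. By (W) and a union bound over $CT^3$ conditions, the following hold for all $i$ and $t<T$, outside an event of probability $C/T$:

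- $|V_i(t+1)|\ge\theta w_i(t)$;
- $\mathcal R_i(t+1)$ is at distance at least $\theta w_i(t)$ from every $P_k(t)$, including $P_i(t)$;
- $\mathcal R_i(t+1)$ is at distance at least $\theta w_i(t)$ from every $\mathcal R_k(t+1)$ with $k\neq i$.

Thus $|V_i(t+1)|\ge\max\{\theta w_i(t),\,\omega|V_i(t)|-Cw_i(t)\}\ge\kappa\theta|V_i(t)|$, which proves (b).

Let $\Gamma_i(t)=\mathcal R_i(t)$ if $t=0$ or particle $i$ updates at time $t$, and let $\Gamma_i(t)=\{P_i(t)\}$ otherwise. In both cases $P_i(t)\in\Gamma_i(t)$. Let $m(t)$ be the smallest distance between two of these sets.

The closures of the infinite initial rays are countable compact sets, and by (A2) they are almost surely disjoint. Let $m_0$ be their smallest distance, minimized over the coordinates. Then $m(0)\ge m_0>0$.

If neither $i$ nor $k$ updates at time $t+1$, the distance between their sets does not decrease. Suppose that $i$ updates at time $t+1$. We show that the new distance is at least $\kappa\theta^2m(t)$.

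If $i$ is a follower at time $t$, then $w_i(t)\ge m(t)/2$, and the claim follows. The same argument applies if $i$ leads and $k$ also updates. It remains to treat the case where $i$ leads at time $t$ and $\Gamma_k(t+1)=\{P_k(t)\}$. There are two possibilities.

1. Either $t=0$, or $i$ updated at time $t$. Then its acceleration is zero, so $\mathcal R_i(t+1)\subset\Gamma_i(t)$ and the distance is at least $m(t)$.

2. Otherwise $G(t)=P_i(t)=P_i(t-1)$. Then
$$w_i(t)=|X_i(t)-P_i(t-1)|\ge\theta w_i(t-1)\ge\theta|X_i(t-1)-P_i(t-1)|.$$
Hence $|V_i(t)|\le2w_i(t)/\theta$, and $\mathcal R_i(t+1)$ lies within $Cw_i(t)/\theta$ of $P_i(t)$. Its distance from $P_k(t)$ is at least
$$\max\{\theta w_i(t),\,m(t)-Cw_i(t)/\theta\}\ge\kappa\theta^2m(t).$$

This proves (c). □

### 3.3 Exploration analysis on a single cube

For a bounded open box $O\subset\mathbb R^D$, let $\mathcal E(O,T)$ be the event that, at some time $t\le T$, every current follower has already visited $O$.

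During stagnation the leader contracts onto $G$ and searches ever finer scales, while a follower keeps searching at the scale $|P-G|$. We exploit this difference. A nest of wells will carry the leader down, and a decoy set will hold the followers at a fixed distance from it.

**Theorem 2.** Assume (A1) and (A2). Let $Q\subset\Omega$ be a dyadic cube, and let $F$ be a labelled objective on $\Omega\setminus Q$ whose values exceed $v$. Fix $\eta,\varepsilon>0$, a time $T_0$ and a bounded open box $O$. Then $F$ can be extended to $Q$, with values in $(v-\eta,v)$, so that for some $T\ge T_0$,

$$\Pr\big(Q\text{ is sampled by time }T_0\text{ and }\mathcal E(O,T)\text{ fails}\big)<\varepsilon.$$

*Proof:* We use a large number $\tau$ and an integer $J\ge60$, chosen in that order. Constants may depend on $Q$ and on the given $F$, but not on $\tau$, $J$ or the index $j$ below. Times that are not integers are rounded down.

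**Construction.** Put $t_{-1}=T_0$. For $j\ge0$ put

$$t_j=\tau^{(1.1)^j},\qquad \delta_j=2^{-\lceil t_j^{1.05}\rceil},$$

and let $q_j$ be the largest power of 2 with $q_j^D\le t_j^{-1/2}$. Writing $\{\cdot\}$ for the fractional part, define the wells and the decoy by

$$W_{-1}=Q,\qquad W_j=\big\{x\in W_{j-1}:\{x^d/\delta_j\}<q_j\text{ for all }d\big\},$$

$$B=\big\{x\in Q:\tfrac12\le\{x^d/\delta_0\}<\tfrac34\text{ for all }d\big\}.$$

Let $\sigma_{-1}$ be the side of $Q$, and let $\sigma_j=q_j\delta_j$. For large $\tau$ and all $j\ge0$,

$$q_0\le\tfrac14,\qquad 2\delta_j\le\sigma_{j-1},\qquad \log(1/\sigma_{j-1})\le t_j^{0.96}.$$

Thus $W_j$ is a union of dyadic cubes of side $\sigma_j$. Any point of $B$ and any point of $W_0$ differ by at least $\delta_0/4$ in every coordinate.

For $x\in Q$, the *rank* $\rho(x,u)$ is the largest of the following numbers, where $0\le j\le J$:

- $0$;
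- $2j+1$, if $x\in W_j$ and $u<t_j^{-1/4}$;
- $2j+2$, if $x\in B$ and $u<1/t_{j+2}$.

On $Q$ set

$$F(x,u)=v-\eta\,\frac{\rho(x,u)+1-u}{2J+3}.$$

This is a labelled objective, and a higher rank means a lower value. Points outside $Q$ have rank $-1$. The rank of a particle is the rank of its personal best.

We work on the event that $Q$ is sampled by time $T_0$. In Steps 1–3 we discard events whose total probability tends to zero as $\tau\to\infty$, uniformly in $J$.

**Step 1: long stagnation phases occur.** We may assume that $m_0$ and all $|V_i^d(0)|$ are at least $1/\tau$. For each $0\le j\le J$, we may also assume that Lemma 5 holds with $T=t_j$, and that

$$\text{all labels drawn up to time }t_j\text{ exceed }1/t_{j+1}.\tag{6}$$

These last two assumptions fail with probability at most $Ct_j^{-0.1}$.

Since $1.1^{15}>4$, statement (6) excludes all ranks $2i+1$ with $i\ge j+16$ up to time $t_j$. Split $\Omega$ into the following classes: the cubes outside $Q$, the set $B$, the sets $W_i\setminus W_{i+1}$ for $0\le i<j+15$, the set $W_{j+15}$, and the rest of $Q$. There are at most $C+j$ classes. Within a class, the values drawn up to time $t_j$ are ordered by their labels.

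Every update is therefore a record low among the labels drawn by one particle in one class. These labels are independent and uniform, because the class of a sample is known before its label is drawn. The number $\mathcal N$ of records in $n$ such labels satisfies

$$E\,2^{\mathcal N}=\prod_{k\le n}(1+1/k)=n+1.$$

So, outside an event of probability $C/t_j$, the number of updates up to time $t_j$ is at most

$$N(C+j)(\log t_j)^2\le(\log t_j)^4.\tag{7}$$

Consequently, each window $[t_{j-1},t_j]$ contains a time $s$ followed by $L_j=\lceil t_j^{0.99}\rceil$ steps without an update, all inside the window. We call this a *$j$-phase*.

**Step 2: the leader descends.** Fix $j$ and $s$. We bound the probability that a $j$-phase starts at $s$ with $G\in W_{j-1}$ and with the leader's rank below $2j+1$.

At time $s$ the leader has $|Z^d|\le Ct_j$. By Eq. (5) and Markov's inequality, its frozen run satisfies $|Z^d|\le\sigma_{j-1}$ for all $d$ throughout the second half of the phase, except with probability

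$$CL_jt_j^2\gamma^{L_j}\sigma_{j-1}^{-2}\le\exp(-\kappa t_j^{0.99}).$$

Let $\kappa_0$ be the constant of Lemma 3. Since $t_j\log t_j=o(t_j^{1.05})$, Lemma 5(b) gives $\kappa_0|Z^d|\ge2\delta_j$ throughout the phase.

Divide the second half into blocks of $K$ steps, and suppose that both bounds hold at the start of a block. The point $G$ lies in a cube of $W_{j-1}$. In coordinate $d$, the interval of radius $\kappa_0|Z^d|$ around $G^d$ meets the side of that cube in an interval of length at least $\kappa_0|Z^d|\ge2\delta_j$. At least a fraction $q_j/2$ of this interval satisfies $\{x/\delta_j\}<q_j$.

By Lemma 3, the last sample of the block has rank at least $2j+1$ with conditional probability at least

$$(\kappa_0^2q_j/2)^D\,t_j^{-1/4}\ge\kappa t_j^{-3/4}.$$

Such a sample would be an update. There are at least $\kappa L_j$ blocks, so the event under consideration has probability at most $2\exp(-\kappa t_j^{0.24})$. We discard it for every $j\le J$ and $s\le t_j$.

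We know that $G\in W_{-1}$ from time $T_0$ on. If $G\in W_{j-1}$ throughout $[t_{j-1},t_j]$, the $j$-phase now shows that the leader has rank at least $2j+1$ at time $t_j$. By (6), no even rank of at least $2j+2$ occurs up to time $t_{j+1}$. Induction gives

$$G(t)\in W_j\ \text{ and the leader's rank is odd,}\qquad t_j\le t\le t_{j+1},\quad 0\le j<J.\tag{8}$$

By (6), no positive even rank occurs before $t_0$ either. Hence the leader never has a positive even rank up to time $t_J$.

**Step 3: the followers stay away from the leader.** Call the swarm *separated* if $|P_i^d-G^d|\ge\delta_0/4$ for every follower $i$ and every $d$. By Lemma 5(c) and Eq. (7), these distances are at least $\exp(-C(\log\tau)^5)>\delta_0$ up to time $t_{53}$. So the swarm is separated until then. Two estimates will extend this to time $t_J$.

*Followers miss the deep wells.* Each coordinate projection of $W_j$ lies in a $\delta_0$-periodic set of density $q_0\cdots q_j$. By (W), a sample drawn by a follower in a separated swarm lies in $W_j$ with conditional probability at most

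$$C(q_0\cdots q_j)^D\le C\tau^{-5(1.1^{j+1}-1)}\le Ct_j^{-5}\qquad(j\ge50).$$

Since $t_{j+3}=t_j^{1.331}$, we may assume for each $50\le j\le J-3$ that

$$\text{no such sample lies in }W_j\text{ up to time }t_{j+3}.\tag{9}$$

*Followers find the decoy.* Let $50\le j\le J-3$. Suppose that a $(j+3)$-phase starts at $s$, with the swarm separated, $G\in Q$, and some follower of rank below $2j+2$.

By Lemma 5(a), Lemma 4 applies throughout the phase with $H=Ct_{j+3}/\delta_0$. We have $\tau^{1.05}\le t_j^{0.009}$, so blocks of length $\ell=\lceil t_j^{0.01}\rceil$ are long enough for $R=8$.

The interval of radius $8|\Delta_d|$ around $G^d$ meets the side of $Q$ in an interval of length at least $\min(8|\Delta_d|,\sigma_{-1})\ge2\delta_0$. At least one eighth of this interval lies in the projection of $B$. As $|\Delta_d|\le1$, that part has length at least $\sigma_{-1}/8$ after division by $|\Delta_d|$.

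Each block therefore ends with a sample of rank at least $2j+2$ with conditional probability at least $\kappa/t_{j+2}$. Such a sample would be an update. There are at least $\kappa t_{j+2}^{1.07}$ blocks, so this event has probability at most $N\exp(-\kappa t_{j+2}^{0.07})$. Discarding it for all $j$ and $s$, we obtain:

$$\text{if the swarm is separated up to }t_{j+3},\text{ all ranks are at least }2j+2\text{ from }t_{j+3}\text{ on.}\tag{10}$$

*Induction on time.* Let $t_{j+3}<t\le t_{j+4}$ with $50\le j\le J-4$, and suppose that the swarm was separated at all earlier times. By (9) with index $j+1$, no sample drawn by a follower up to time $t$ lies in $W_{j+1}$.

We claim that no follower at time $t$ has an odd rank of at least $2j+3$. Such a rank cannot be an initial rank, by (6). It cannot have been gained as a follower. So it was gained as leader, and the particle was then displaced, at that step or later, by a follower's sample of rank at least $2j+3$. That sample became $G$, so its rank was odd by Step 2. It therefore lay in $W_{j+1}$, a contradiction.

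Together with (10), this shows that every follower has a positive even rank, and hence $P_i\in B$. By (8), $G\in W_0$. So the swarm is separated at time $t$, and by induction it is separated up to time $t_J$.

**Step 4: the followers reach $O$.** Fix $\tau$ so that the events discarded so far have total probability below $\varepsilon/2$ for every $J$. This fixes $\delta_0$.

In a separated swarm, the image of $O$ in the normalized coordinates of Lemma 4 lies in $[-R,R]^D$, where $R$ depends only on $O$ and $\delta_0$. Its volume is at least $|O|$. For large $J$, Lemma 4 applies during a $J$-phase with blocks of length $\lceil t_J^{0.01}\rceil$.

Summing over starting times and followers, the probability that some follower misses $O$ throughout a separated $J$-phase, on the event retained so far, is at most

$$Nt_J\exp\big(-\kappa\,\kappa_R|O|\,t_J^{0.98}\big).$$

This is below $\varepsilon/2$ for large $J$. A $J$-phase exists by Step 1, and it is separated by Step 3. The theorem follows with $T=t_J$. □

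### 3.4 Convergence analysis on a generic continuous function

Give $C(\Omega)$ the supremum norm.

**Theorem 3.** Fix $D\ge1$, and fix parameters, a swarm size and an initial law satisfying (A1) and (A2). There is a dense $G_\delta$ set $\mathcal G\subset C(\Omega)$ such that every $f\in\mathcal G$ has a unique global minimizer $x^*$, and PSO applied to $f$ satisfies:

1. almost surely, $P_i(t)\to x^*$ for every $i$;
2. $E|X_i(t)-x^*|^2\to0$ for every $i$;
3. almost surely, the samples are dense in $\mathbb R^D$.

*Proof:* For a bounded open box $O$ and $\varepsilon\in(0,1)$, let $\mathcal U(O,\varepsilon)$ be the interior of the set of $f$ for which $\Pr(\bigcup_T\mathcal E(O,T))>1-\varepsilon$. We show that this open set is dense. Fix $f_0\in C(\Omega)$ and $\eta>0$.

*A labelled approximation.* Split $\Omega$ into dyadic cubes $Q_1,\dots,Q_n$, and choose distinct numbers $v_k$ with $|f_0-v_k|<\eta$ on $Q_k$. Number the cubes so that $v_1>\dots>v_n$. Take $\eta'\in(0,\eta)$ smaller than all gaps between these numbers.

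Let $\zeta_k$ be the first time at which a sample lies in $Q_k\cup\dots\cup Q_n$, with $\zeta_{n+1}=\infty$. We define $F$ on one cube at a time, with values in $(v_k-\eta',v_k)$ on $Q_k$, and we choose times $T_k$ such that

$$\Pr\big(\zeta_k>T_k\text{ and }\mathcal E(O,T_k)\text{ fails}\big)\le\frac{(k-1)\varepsilon}{2n}.\tag{11}$$

This event depends only on the definition of $F$ on $Q_1,\dots,Q_{k-1}$. For $k=1$, take $T_1=0$.

Given (11), temporarily put $F=v_1+u$ on $Q_{k+1},\dots,Q_n$. Apply Theorem 2 to $Q_k$ with $v=v_k$, height $\eta'$, $T_0=T_k$ and error $\varepsilon/(2n)$. This defines $F$ on $Q_k$ and gives a time $T_{k+1}$.

On $\{\zeta_{k+1}>T_{k+1}\}$, the temporary values play no role up to time $T_{k+1}$. On that event, either $\zeta_k>T_k$ or $Q_k$ has been sampled by time $T_k$. This proves (11) for $k+1$. At the end, $|F-f_0|<2\eta$ and $\Pr(\mathcal E(O,T))\ge1-\varepsilon/2$, where $T=T_{n+1}$.

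*Removing the labels.* Refine the partition into small dyadic cells. Give each cell one independent uniform label, and let $g(x)$ be $F$ evaluated at $x$ and at the label of its cell. Until two samples fall in the same cell, the run on $g$ has the same law as the labelled run. By Lemma 1, the probability that this happens by time $T$ tends to zero with the cell size.

For small cells we can therefore fix the cell labels so that $g$ takes different values on different cells, and so that the following event has probability greater than $1-\varepsilon$: the event $\mathcal E(O,T)$ occurs, and the samples in $\Omega$ up to time $T$ lie in different cells. By Lemma 1, the probability remains greater than $1-\varepsilon$ if we also require these samples to avoid a sufficiently small open neighborhood of the cell faces.

*Continuity and openness.* Off that neighborhood, $g-f_0$ is continuous. By Tietze's theorem, there is $f\in C(\Omega)$ that equals $g$ there and satisfies $\|f-f_0\|_\infty\le2\eta$.

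Suppose that $\|f'-f\|_\infty$ is less than half the smallest gap between values of $g$. On the event just described, $f'$ and $g$ give the same result in every comparison, so they produce the same run up to time $T$. Hence $f\in\mathcal U(O,\varepsilon)$, and density is proved.

*The generic set.* For each $k$, the functions whose set of minimizers has diameter below $1/k$ form an open set. It is dense, since one can subtract a small narrow peak at a minimizer. Let $\mathcal G$ be the intersection of these sets and of all $\mathcal U(O,1/k)$, where $O$ has rational corners and $k\ge2$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$.

Let $f\in\mathcal G$. It has a unique minimizer $x^*$, and almost surely $\bigcup_T\mathcal E(O,T)$ occurs for every rational box $O$. Since $N\ge2$, this gives statement 3.

If $O\subset\Omega$, then on $\mathcal E(O,T)$ every follower eventually has personal best value at most $\sup_Of$, and so does the leader. Personal best values never increase. Hence $f(P_i(t))\to f(x^*)$, and compactness gives statement 1.

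Finally, apply Eq. (5) in each coordinate with

$$Y_t=(X_t-x^*,X_{t-1}-x^*)^T,\qquad b_t=\big(c_1r_{1,t}(P_t-x^*)+c_2r_{2,t}(G_t-x^*)\big)e_1.$$

By statement 1 and bounded convergence, $E\|b_t\|^2\to0$. This gives statement 2. □

Statements 2 and 3 are compatible because distant excursions become rare without ever stopping. On a generic continuous function, the same swarm both concentrates at the optimum and explores the whole space.

## 4. Parameter Selection Guidelines

The two conditions in (A1) have different roles. The bound $\lambda_{\max D}<1$ makes the leader settle. Expansivity lets a follower reach arbitrarily distant regions. We now locate the expansive parameters.

**Theorem 4.** Among the tuples with $0<\omega<1$ and $c_1,c_2>0$, the expansive ones form an open set. This set contains:

1. every tuple with $c_1+c_2>2(1+\omega^2)/(1+\omega)$, and in particular every tuple with $c_1+c_2\ge2$;
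2. every tuple with $\lambda_{\max D}\ge1$.

*Proof:* Openness follows from continuity of the spectral radius of a fixed product.

In case 1, the endpoints of $I$ have product less than $-(1-\omega)^2$. So there are $a,a'\in I$ with $aa'<-(1-\omega)^2$. The matrix $M(a)M(a')$ has determinant $\omega^2$ and trace $aa'-2\omega<-(1+\omega^2)$. It therefore has an eigenvalue below $-1$.

For case 2 we use a standard argument from the theory of bounded matrix semigroups (cf. Berger & Wang, 1992). Suppose that the tuple is not expansive. Then every product has trace of modulus at most 2.

The products of length at most two, including the identity, span all $2\times2$ matrices. Indeed, $M(a)-M(a')$ gives the matrix unit $E_{11}$, the identity then gives $E_{22}$, the matrix $M(a)E_{11}$ gives $E_{21}$, and $M(a)$ gives $E_{12}$. The bound on traces therefore bounds the operator norms of all products by some $C_0$.

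Choose $a_*\in I$ close to $1+\omega$, so that $M(a_*)$ has spectral radius below 1. A long enough block of coefficients close to $a_*$ has a product of norm below $1/(2C_0)$. Such blocks almost surely occur infinitely often. Hence the random products tend to zero almost surely and boundedly. Their second moments tend to zero, which means that $\lambda_{\max D}<1$. □

**Corollary 1.** Consider a tuple with $0<\omega<1$, $c_1,c_2>0$ and $\lambda_{\max D}=1$. Under (A2), the conclusions of Theorems 1 and 3 hold for all sufficiently close tuples with $\lambda_{\max D}<1$.

**Corollary 2.** Under (A2), the conclusions of Theorems 1 and 3 hold for each of the four parameter sets in Table 1.

| Set | $\omega$ | $c_1$ | $c_2$ | $\chi(1)$ | $c_1+c_2$ |
|---|---|---|---|---|---|
| Clerc & Kennedy (2002) | 0.729 | 1.494 | 1.494 | 0.152 | 2.988 |
| Carlisle & Dozier (2001) | 0.729 | 2.041 | 0.948 | 0.066 | 2.989 |
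| Trelea (2003) | 0.6 | 1.7 | 1.7 | 0.249 | 3.4 |
| Jiang et al. (2007a) | 0.715 | 1.7 | 1.7 | 0.012 | 3.4 |

Table 1. Each set has $\chi(1)>0$ and $c_1+c_2\ge2$.

Corollary 1 gives a rigorous form of the guideline of Jiang et al.: parameters just inside the variance boundary give global convergence on generic continuous functions.

The numerical value of $\lambda_{\max D}$ is not enough by itself. As $c_1,c_2\to0$, it also tends to 1. By Lemma 2, however, a swarm with $c_1+c_2\le(1-\sqrt\omega)^2$ never leaves a box determined by its initial state, whatever the objective.

## 5. Performance Comparison

One might suspect that a generic objective rescues any randomized search. We show that it does not, by comparing the standard swarm with two versions that remember only $G$. The next theorem holds whether or not the parameters are expansive.

**Theorem 5.** Let $D=1$, $0<\omega<1$, $c_1\ge0$, $c_2>0$ and $\lambda_{\max D}<1$. Suppose that $c_1=0$, with any $N$, or that $N=1$. Suppose also that the initial law gives positive probability to every neighborhood of the state with all $X_i=1/4$ and all $V_i=0$. Then there is a nonempty open set of $f\in C(\Omega)$ for which, with positive probability,

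$$f(G(t))\ge\min f+\tfrac12\quad\text{for all }t.$$

*Proof:* Put $Z_i(t)=(X_i(t)-G(t),\,X_i(t-1)-G(t))^T$ and $\xi_t=G(t+1)-G(t)$. In both cases,

$$Z_i(t+1)=M(a_{i,t})Z_i(t)-\xi_t(1,1)^T.$$

Let $S(t)=\sum_i\|Z_i(t)\|$. Then $|\xi_t|\le CS(t)$ and $S(t+1)\le C_1S(t)$ for some $C_1\ge1$. Let $\mu(t)$ be the Lebesgue measure of

$$\mathcal L(t)=\{x\in\Omega:f(x)<f(G(t))\}.$$

We show that $S+C_2\mu$ is a supermartingale along the multiples of some $K$, with $K$ and $C_2$ independent of $f$.

Condition on the state at the start of a block of $K$ steps, call that time 0, and write $S=S(0)$. We may assume $S>0$. For a small $\eta>0$, call the sample $X_i(t+1)$ *noisy* if $|X_i(s)-G(s)|\ge\eta S$ for some $0\le s\le t$. Let $\mathcal B$ be the event that a noisy sample of the block lies in $\mathcal L(0)$.

Off $\mathcal B$, every move of $G$ comes from a sample that is not noisy. By Eq. (1), this gives $|\xi_t|\le C(\omega^t+\eta)S$. Hence

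$$E[S(K);\mathcal B^c]\le\gamma^KS+C\sum_{t<K}(\omega^t+\eta)\gamma^{K-1-t}S\le S/2,$$

once $K$ is large and $\eta$ is small. Put $p=1/(2C_1^K)$. If $\Pr(\mathcal B)\le p$, then $ES(K)\le S$, and $\mu$ never increases.

Suppose instead that $\Pr(\mathcal B)>p$. Under a fixed schedule, $X_i(t+1)$ is affine in $r_{2,i}(s)$, with slope $c_2(G(s)-X_i(s))h$. Here $h$ is a polynomial in the later random numbers that does not depend on the state. It is not the zero polynomial, since it equals $1+\omega+\dots+\omega^{t-s}$ when those numbers vanish.

Only finitely many schedules and polynomials occur in a block. Outside an event of probability $p/4$, all these polynomials exceed a fixed positive number in modulus. A union bound then gives $b>0$ such that every Borel set of measure at most $bS$ contains a noisy sample with probability at most $p/2$.

Apply this to the set

$$\mathcal A=\{x\in\mathcal L(0):|\{f<f(x)\}|>\mu(0)-bS\}.$$

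It is covered by the nested sets $\mathcal L(0)\cap\{f\ge f(x)\}$, $x\in\mathcal A$, each of measure below $bS$. So $|\mathcal A|\le bS$.

With probability at least $p/2$, some sample therefore lies in $\mathcal L(0)\setminus\mathcal A$, and then $\mu(K)\le\mu(0)-bS$. Since $S(K)\le C_1^KS$, the choice $C_2=2C_1^K/(pb)$ gives the supermartingale inequality.

The maximal inequality now shows that, given the initial state,

$$\Pr\big(\sup_t|\xi_t|\ge\tfrac14\big)\le C\big(S(0)+\mu(0)\big).\tag{12}$$

For small $\epsilon>0$, let

$$f_0(x)=\min\{|x-\tfrac14|,\ |x-\tfrac34|/\epsilon-1\},$$

and take any $f$ with $\|f-f_0\|_\infty<\epsilon$. With positive probability, all $|X_i(0)-1/4|$ and $|V_i(0)|$ are below $\epsilon$.

On that event $S(0)\le C\epsilon$. Moreover, $\mathcal L(0)$ lies within $3\epsilon$ of $\{1/4,3/4\}$, so $\mu(0)\le12\epsilon$. To leave the well at $1/4$, the point $G$ must jump by at least $1/4$. By (12), this has conditional probability at most $C\epsilon<1$. If it never happens, then $f(G(t))\ge-\epsilon$ for all $t$, while $\min f\le-1+\epsilon$. □

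An open set meets every dense $G_\delta$. So generic global convergence fails in dimension one for the social-only swarm of any size, while it holds for two particles with personal memory under (A1) and (A2).

## 6. Conclusion

With stable, expansive parameters and an initial state as in (A2), the unmodified PSO algorithm converges almost surely to the global minimizer of a generic continuous function. This holds in every dimension and for every swarm of at least two particles. The admissible parameters include the four sets of Table 1 and a band along the variance boundary, for $0<\omega<1$ and $c_1,c_2>0$.

Stagnation supplies the exploration. Personal bests hold the followers away from the leader for long enough that their rare large excursions reach any region.

Three limits should be kept in mind. Generic continuous functions are nowhere differentiable, so the theorem does not exclude trapping on smooth objectives, and the times in its proof are far too large for practical use. Stable parameters that are not expansive but satisfy $c_1+c_2>(1-\sqrt\omega)^2$ remain undecided. Finally, the need for personal memory has been proved only in dimension one.
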